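# A SHORT PROOF OF VENTER'S THEOREM ON THE KIEFER-WOLFOWITZ PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let a regression function be bounded above, have bounded second derivatives and have only one stationary point. Venter proved that, for errors of bounded variance and suitable step sizes, the Kiefer-Wolfowitz estimates almost surely either converge to that point or tend to infinity. We obtain this theorem by applying one supermartingale inequality twice: to the regression function, and to that function plus a small smooth step. Two of Venter's hypotheses are not needed.

**2. Introduction and preliminaries.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $R^p$, and $u_1,\dots,u_p$ for the coordinate vectors. A real function $f$ on $R^p$, with gradient $D=\nabla f$, is to be maximized from observations $Y(x)=f(x)+Z(x)$. Given positive sequences $\{a_n\}$, $\{c_n\}$ and a starting point $X_1$, the Kiefer-Wolfowitz (KW) procedure [7] is

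$$
\Delta_n=(2c_n)^{-1}\sum_{i=1}^p\,[Y(X_n+c_nu_i)-Y(X_n-c_nu_i)]\,u_i, \tag{1}
$$

$$
X_{n+1}=X_n+a_n\Delta_n. \tag{2}
$$

Let $E_n$ denote conditional expectation given $X_1$ and the observations of the first $n-1$ steps. As is usual, and as the martingale arguments of [14] require, the moment conditions on the errors are understood conditionally on this past. The $2p$ errors of one step may depend on each other. We take $X_1$ to be fixed; for a random $X_1$, argue on each of the events $\|X_1\|\le j$.

Venter [14] first shows, with the help of two lemmas of Dubins and Freedman [6], that almost surely (a.s.) $f(X_n)$ converges and $\sum a_n\|D(X_n)\|^2<\infty$. He then shows that $X_{n+1}-X_n\to0$ and excludes three kinds of sample path, the last by estimating the gain in $f$ during each passage through a spherical shell.

Later work on stochastic gradient methods shortens this argument but keeps its plan. Bertsekas and Tsitsiklis [2] proved that the gradients tend to zero. Orabona [11] gave a much simpler proof for objectives bounded on one side, using a lemma on sequences that extends those of [1] and [10]. The lemma is restated in [9], and related results are in [8] and [12]. The shortest route to Venter's theorem that we know from this literature has four parts:

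- (i) obtain $\sum a_n\|D(X_n)\|^2<\infty$ from the theorem of Robbins and Siegmund [13];
- (ii) prove that the error series $\sum a_n[\Delta_n-D(X_n)]$ converges;
- (iii) deduce $D(X_n)\to0$ from Orabona's lemma, whose proof examines the passages of $\|D(X_n)\|$ between two levels;
- (iv) use $X_{n+1}-X_n\to0$ to exclude oscillation between the stationary point and infinity.

The proof below needs only the calculation behind (i). That calculation is unaffected if $f$ is changed slightly in a region where its gradient is bounded away from zero. The amount added to $f$ must therefore converge along $\{X_n\}$, and this forces the distance from $X_n$ to the stationary point to converge.

The closest earlier idea known to us is that of Bottou [3], who applies a martingale convergence theorem first to the objective and then to the squared norm of its gradient. This requires a third derivative. Here the second function is a smooth step of our own choosing, so $f$ needs no extra smoothness. The supermartingale (9) is of the Robbins-Siegmund type, and the use of pairs of rational levels comes from Doob's proof of martingale convergence. That a Lyapunov function tolerates small perturbations away from equilibria is familiar in dynamical systems. We have not found it used to replace (ii)-(iv).

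Two standard facts will be used. The first is that *a nonnegative supermartingale converges a.s. to a finite limit* [5]. The second is Taylor's inequality. If $g$ has bounded second order partial derivatives, then $\nabla g$ is Lipschitz by the mean value theorem, and integration along a segment gives a constant $K_g$ such that

$$
|g(x+y)-g(x)-(\nabla g(x),y)|\le K_g\|y\|^2\qquad\text{for all }x,y\in R^p. \tag{3}
$$

**3. Main result.** The following statement contains the theorem of [14], where it is assumed in addition that $\theta$ is a strict local maximum and that $a_n/c_n^2$ is bounded.

**THEOREM.** *Let $\theta\in R^p$ and suppose that*

- (a) *the second order partial derivatives of $f$ exist and are bounded on $R^p$;*
- (b) $\sup f<\infty$;
- (c) *$D(x)\ne0$ whenever $x\ne\theta$;*
- (d) *for some constant $K_0$ and all $n$, each error $Z$ of the $n$th step satisfies $E_nZ=0$ and $E_nZ^2\le K_0$;*
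- (e) *$c_n\to0$, $\sum a_n=\infty$, $\sum a_nc_n<\infty$ and $\sum a_n^2c_n^{-2}<\infty$.*

*Then the sequence defined by* (1) *and* (2) *a.s. satisfies either $X_n\to\theta$ or $\|X_n\|\to\infty$.*

**PROOF.** Move the origin to $\theta$ and put $D_n=D(X_n)$. By (d), and by (3) with $g=f$ and $y=\pm c_nu_i$, each component of $\Delta_n$ has conditional mean within $K_fc_n$ of the corresponding component of $D_n$, and conditional variance at most $K_0c_n^{-2}$. Since $\{c_n\}$ is bounded, there is a constant $K_1$ with

$$
\|E_n\Delta_n-D_n\|\le K_1c_n,\qquad E_n\|\Delta_n\|^2\le K_1(\|D_n\|^2+c_n^{-2}). \tag{4}
$$

As $D$ is Lipschitz, induction gives $E\|X_n\|^2<\infty$, so all expectations below are finite.

Call a function $g$ *admissible* if it is bounded above, has bounded second order partial derivatives, and satisfies

$$
\|\nabla g(x)-D(x)\|\le\tfrac12\|D(x)\|\qquad\text{for all }x. \tag{5}
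$$

In particular $f$ is admissible. We claim that for every admissible $g$, with probability one,

$$
g(X_n)\text{ has a finite limit}\quad\text{and}\quad\sum a_n\|D_n\|^2<\infty. \tag{6}
$$

Indeed, (5) gives

$$
(\nabla g(X_n),D_n)\ge\tfrac12\|D_n\|^2,\qquad \|\nabla g(X_n)\|\le2\|D_n\|\le1+\|D_n\|^2. \tag{7}
$$

By (e), the numbers $b_n=K_1a_nc_n+K_gK_1a_n^2c_n^{-2}$ are summable, and both $c_n$ and $a_n=(a_n/c_n)c_n$ tend to $0$. Choose $N$ so that $K_1c_n+K_gK_1a_n\le\frac14$ for $n\ge N$. For such $n$, (3), (4) and (7) yield

$$
\begin{aligned}
E_ng(X_{n+1})-g(X_n)&\ge a_n(\nabla g(X_n),E_n\Delta_n)-K_ga_n^2E_n\|\Delta_n\|^2\\
&\ge\tfrac12a_n\|D_n\|^2-K_1a_nc_n(1+\|D_n\|^2)-K_gK_1a_n^2(\|D_n\|^2+c_n^{-2})\\
&\ge\tfrac14a_n\|D_n\|^2-b_n.
\end{aligned} \tag{8}
$$

Hence

$$
W_n=[\sup g-g(X_n)]+\tfrac14\sum_{k=N}^{n-1}a_k\|D_k\|^2+\sum_{k=n}^\infty b_k,\qquad n\ge N, \tag{9}
$$

is a nonnegative supermartingale, and a.s. has a finite limit. Its middle term is nondecreasing and at most $W_n$, so it converges. Its last term tends to $0$. Thus its first term converges too, which proves (6).

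Now let $0<r<R$ be rational, and take a smooth function $\phi$ equal to $0$ for $\|x\|\le r$ and to $1$ for $\|x\|\ge R$. It is bounded, as are its first and second derivatives. Its gradient vanishes outside the compact shell $r\le\|x\|\le R$, on which $\|D\|$ has a positive minimum by (c). So $f+\epsilon\phi$ is admissible for a small enough $\epsilon>0$. Apply (6) to $f+\epsilon\phi$ and to $f$, and subtract: $\phi(X_n)$ converges a.s. In particular it cannot take both of the values $0$ and $1$ infinitely often, and so

$$
P\{\liminf\|X_n\|<r<R<\limsup\|X_n\|\}=0. \tag{10}
$$

There are only countably many pairs $r,R$, so $\|X_n\|$ a.s. has a limit in $[0,\infty]$. If this limit is positive and finite, then $X_n$ eventually stays in a compact shell and $\liminf\|D_n\|>0$ by (c). Since $\sum a_n=\infty$, (6) shows that this has probability zero. The limit is therefore a.s. $0$ or $\infty$, as asserted. ∎

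**4. Discussion.** 1. The proof is complete in itself apart from the two facts quoted in Section 2. Of the parts listed there, (i) appears as (4)-(9), with the single change that $\nabla g$ may differ from $D$ as in (5). Parts (ii)-(iv) are replaced by the last paragraph of the proof. We never show that the error series converges or that the increments tend to zero, and we choose no subsequences or passage times. The only crossing argument left is the one inside the supermartingale convergence theorem, on which (i) already depends.

2. Condition (c) was not used in proving (6), and another choice of $\phi$ shows that (a), (b), (d) and (e) alone imply $D(X_n)\to0$ a.s. This is the KW counterpart of the conclusion of [2] and [11]. (Unlike [2], we do need the bound (b).)

Let $L>0$ be a Lipschitz constant of $D$, and let $0<r<R$ be rational. Take for $\phi$ the convolution of the indicator of $\{x:\|D(x)\|>\frac12(r+R)\}$ with a smooth probability density supported in $\|y\|\le(R-r)/(3L)$. Then $0\le\phi\le1$, and $\phi$ has bounded first and second derivatives. It equals $1$ where $\|D\|\ge R$. Where $\|D\|\le r$ it equals its minimum value $0$, so its gradient vanishes there. Hence $f+\epsilon\phi$ is admissible for small $\epsilon>0$. As in (10), $\|D_n\|$ a.s. has a limit in $[0,\infty]$, and by (6) and $\sum a_n=\infty$ the limit is $0$.

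3. Suppose that (c) is replaced by the assumption that $f$ has at most countably many stationary points, the other conditions being kept. Then a.s. either $X_n$ converges to one of these points or $\|X_n\|\to\infty$. (Compare [4], which treats stochastic gradient schemes on the event that the iterates are bounded.)

To see this, fix $z\in R^p$. The distances from $z$ to the stationary points form a closed countable set, so every open interval in $(0,\infty)$ contains an interval $[r,R]$ with rational endpoints that avoids this set. The argument for (10) applies to the corresponding shells about $z$ and shows that $\|X_n-z\|$ a.s. has a limit in $[0,\infty]$. Use this for $z=0,u_1,\dots,u_p$. When $\lim\|X_n\|$ is finite, each coordinate

$$
(X_n,u_i)=\tfrac12\{1+\|X_n\|^2-\|X_n-u_i\|^2\}
$$

converges, and the limit of $X_n$ is stationary by Remark 2.

4. If the conditions of the theorem hold and also $\liminf_{\|x\|\to\infty}\|D(x)\|>0$, then (6) excludes $\|X_n\|\to\infty$, so that $X_n\to\theta$ a.s. This and other conditions that exclude divergence are due to Venter ([14], Section 4).
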